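# Worst-case speed of Newton's method for concave operators with resolvent positive derivatives on Hermitian matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate how many steps the monotone Newton iteration of Damm and Hinrichsen can need to halve the error, on Hermitian matrices of fixed order $n\ge2$ and at condition number at most $\kappa$. The worst case has order $\kappa$ for real $n\ge4$ and complex $n\ge3$, and order $\sqrt\kappa$ for real $n=2$. In the two remaining cases it is $o(\kappa)$, but at least of order $\kappa/\log^2\kappa$. The lower bounds come from smooth concave monotone contractions, which are not Riccati operators. The main tools are a gluing construction for concave maps and a connection with the Morse–Sard theorem.

## 1 Introduction

For concave equations in ordered spaces, Newton's method often converges monotonically from a distant starting point. Kleinman's iteration for the Riccati equation [8] is the classical example. Damm and Hinrichsen [4] identified two properties responsible for this: concavity of the operator and resolvent positivity of its derivatives. Their theorem gives convergence from any stabilizing initial value. For smooth operators with a stabilizing solution the convergence is eventually quadratic, but they give no estimate of how long the approach to the solution takes.

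For scalar equations the approach is short, since the product of residual and slope falls by a factor of four in each step [10]. See [11] for recent sharp scalar rates. For the componentwise ordering of $\mathbb R^n$, Esparza, Kiefer and Luttenberger [5] showed that positive polynomial systems asymptotically need at most $n2^n$ Newton steps per bit, and may need $2^{n-1}$. Policy iteration is also a monotone Newton method [9], and exponential lower bounds for it are proved in [6], [7], [13]. These lower bounds are the closest earlier results we know. In all of them the slowness comes from a growing number of unknowns.

Here we fix the dimension and work with the semidefinite ordering, which underlies the applications in [4]. Let $N(\kappa)$ be the largest number of steps needed to halve the error when the linearizations have condition number at most $\kappa$, in the sense of Definition 2.3. Its growth depends on the real dimension $d$ of the manifold of extreme rays of the cone:

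| matrices | $d$ | $N(\kappa)$ |
|---|---|---|
| real, $n=2$ | $1$ | $\Theta(\sqrt\kappa)$ |
| real, $n=3$; complex, $n=2$ | $2$ | $\Omega(\kappa/\log^2\kappa)$ and $o(\kappa)$ |
| real, $n\ge4$; complex, $n\ge3$ | $\ge3$ | $\Theta(\kappa)$ |

Our examples are equations $X=F(X)$ with a smooth concave monotone contraction $F$. For $d\ge3$, Newton's method needs as many steps to halve their error, up to a constant factor, as the contraction principle allows for the iteration $X\mapsto F(X)$. We make no claim about the narrower class of Riccati operators.

The threshold between $d=2$ and $d=3$ is that of the Morse–Sard theorem for functions with Lipschitz gradient [2]. Our slow sequences follow discrete versions of the arcs of Whitney [12] and of Besicovitch and Schoenberg [3].

Section 2 recalls the convergence theorem and derives an inequality between any two iterates. In Section 3 we construct concave maps with a prescribed Newton sequence. Section 4 contains the main result, and Section 5 applies it to the modified iteration of [4]. Two geometric lemmas are proved in an Appendix.

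## 2 Monotone Newton sequences of Hermitian matrices

Let $\mathbb K=\mathbb R$ or $\mathbb C$, let $n\ge2$, and put $d=(n-1)\dim_{\mathbb R}\mathbb K$. The space $\mathcal H^n$ of Hermitian matrices over $\mathbb K$ is ordered by the positive semidefinite cone $\mathcal H^n_+$. Monotonicity, concavity and positivity of maps refer to this ordering. We use the pairing $\langle X,Y\rangle=\operatorname{tr}XY$, the spectral norm, and the operator norms it induces. Positive constants $c,C$ depend only on $n$ and $\mathbb K$.

A linear operator $T$ on $\mathcal H^n$ is *resolvent positive* if $(\alpha\,\mathrm{id}-T)^{-1}$ is positive for all large $\alpha$. It is *stable* if its spectrum lies in the open left half plane. If it has both properties, then $-T^{-1}$ is positive [4, Theorem 2.7].

**Assumption 2.1** *Let $D_+\subset D\subset\mathcal H^n$ with $D_++\mathcal H^n_+=D_+$. The map $f:D\to\mathcal H^n$ is continuous, and $f(\hat X)>0$ for some $\hat X\in D_+$. There are resolvent positive operators $T_X$, $X\in D$, locally bounded on $D_+$, such that*
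$$f(Y)\le f(X)+T_X(Y-X)\qquad(X\in D,\ Y\in D_+).\tag{1}$$

**Theorem 2.2** ([4, Theorem 4.2]) *Let Assumption 2.1 hold, and let $X_0\in D$ with $T_{X_0}$ stable. Then the iteration $X_{k+1}=X_k-T_{X_k}^{-1}f(X_k)$ is well defined. For $k\ge1$ the operator $T_{X_k}$ is stable, $X_k\in D_+$, $f(X_k)\le0$ and $X_k\ge X_{k+1}$. The iterates converge to the largest zero $X_+$ of $f$ in $D_+$.*

**Definition 2.3** *Such a sequence is a* monotone Newton sequence *if also $X_0\in D_+$ and $f(X_0)\le0$, which can always be achieved by omitting its first term. Its* condition number *is*
$$\sup_k\|T_{X_k}\|\cdot\sup_k\|T_{X_k}^{-1}\|.$$
*Its* halving time *is the least $k$ with $\|X_k-X_+\|\le\frac12\|X_0-X_+\|$. We write $N(\kappa)$ for the supremum of the halving times of all monotone Newton sequences in $\mathcal H^n$ with condition number at most $\kappa$.*

**Example 2.4** Let $F:\mathcal H^n\to\mathcal H^n$ be smooth, concave and monotone, with Lipschitz constant $1-1/\kappa$ and fixed point $X_+$. Put $f=F-\mathrm{id}$ and $T_X=F'_X-\mathrm{id}$. Since $F'_X$ is positive, the Neumann series shows that $T_X$ is resolvent positive and stable, with $\|T_X\|\le2$ and $\|T_X^{-1}\|\le\kappa$. Moreover $f(X_+-I)\ge I/\kappa$. So Assumption 2.1 holds with $D=D_+=\mathcal H^n$, and all condition numbers are at most $2\kappa$. A Newton step sends $X$ to the fixed point of the affine map tangent to $F$ at $X$.

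All our upper bounds rest on the next lemma.

**Lemma 2.5** *Suppose a monotone Newton sequence has condition number at most $\kappa$ and halving time $M\ge1$. Then there are $R_k,V_k\in\mathcal H^n_+$ and numbers $n\ge h_0\ge h_1\ge\dots\ge0$ such that, with $\delta_k=h_k-h_{k+1}$,*
$$h_j-h_{k+1}\le\langle V_k,R_j\rangle\quad\text{for all }j,k,\qquad \delta_k=\langle V_k,R_k\rangle,\tag{2}$$
$$\operatorname{tr}V_k\le n\kappa,\qquad \frac1{2\kappa}\le\|R_k\|\le\delta_k\qquad(k<M).\tag{3}$$
*In particular $M\le2n\kappa$.*

**Proof:** Put $A_k=-T_{X_k}$ and $R_k=-f(X_k)$. Scaling $X$ and $f$, we may assume $\|X_0-X_+\|=1$, $\|A_k\|\le1$ and $\|A_k^{-1}\|\le\kappa$. By (1), $A_k(X_j-X_{k+1})\le R_j$. As $A_k^{-1}$ is positive,
$$X_j-X_{k+1}\le A_k^{-1}R_j,\qquad\text{with equality for }j=k.\tag{4}$$
Let $h_k=\operatorname{tr}(X_k-X_+)$ and define $V_k$ by $\langle V_k,R\rangle=\operatorname{tr}A_k^{-1}R$. Then $V_k\ge0$ and $\operatorname{tr}V_k\le n\kappa$, and (2) is the trace of (4).

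Letting $k\to\infty$ in (4) gives $0\le X_j-X_+\le\kappa\|R_j\|I$. Hence $\|R_j\|\ge1/(2\kappa)$ for $j<M$. Finally, $\|R_k\|\le\|X_k-X_{k+1}\|\le\delta_k$ and $\sum_k\delta_k\le n$. $\square$

**Remark 2.6** Slow sequences need residuals that do not commute. Suppose all $R_k$ are diagonal in one basis. Classify the indices $k<M$ by the dyadic intervals containing $\delta_k$ and the diagonal entries of $R_k+\kappa^{-2}I$. Within a class, (2) and (3) give $h_j-h_{k+1}\le(2+4n)\delta_k$. So each class has at most $4+8n$ elements, and $M=O(\log^{n+1}\kappa)$.

## 3 Concave maps with a prescribed Newton sequence

Throughout this section $\kappa\ge10$, and
$$\gamma=1-\frac1\kappa,\qquad\mu=\frac1{2\kappa},\qquad\eta=\gamma^{-2}-1\le\frac3\kappa .$$
For unit vectors $p,q\in\mathbb K^n$ we put $\Delta(p,q)=1-|p^*q|^2$.

**Definition 3.1** *Unit vectors $p_0,\dots,p_m$ form a* $\kappa$-chain of length $m$ *if, with $s_i=|p_i^*p_{i+1}|^2$,*
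$$\sum_{i=k}^{j-1}(2\eta+s_i)\le\min\Big\{\Delta(p_j,p_k),\frac14\Big\}\qquad(0\le k<j\le m).\tag{5}$$

Thus consecutive vectors are nearly orthogonal, and the chain stays away from its own past.

Fix a $\kappa$-chain of length $m\ge1$. Put $P_k=p_kp_k^*$, $\beta=1-1/n$ and
$$W_k=(1-\mu)(I-P_k)+\mu P_k=(1-\mu)I-\gamma P_k .$$
The number $\omega=\frac1n\operatorname{tr}W_k$ is independent of $k$ and lies in $[\frac12,1-\mu]$. Let $t_0=(\kappa-1)\omega$, and define the intended iterates $X_k$ by
$$r_0=1,\qquad\beta(r_k-r_{k+1})=(\eta+s_k)r_{k+1},\qquad X_k=r_k(W_k+t_0I).\tag{6}$$
We also need the affine functions
$$t(X)=\frac\gamma n\operatorname{tr}X,\qquad\sigma_k(X)=t(X)-\gamma p_k^*Xp_k-\gamma^2\beta r_k .$$

**Lemma 3.2**

(i) *$1=r_0>\dots>r_m>3/5$, $\ t(X_k)=r_kt_0$, and $X_k-t(X_k)I=r_kW_k$.*

(ii) *$\sigma_k(X_k)=0$, and $\sigma_k(X_{k+1})=-r_{k+1}$ for $k<m$.*

(iii) *$\sigma_j(X)\le-2\mu$ if $X=X_k$ with $k\ne j$, or if $X$ is a multiple of $I$.*

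**Proof:** (i) By (5) and $\beta\ge\frac12$ we have $1/r_m=\prod_k(1+(\eta+s_k)/\beta)\le e^{1/2}<5/3$. The identities follow from $\gamma(\omega+t_0)=t_0$.

(ii) Substitution gives
$$\sigma_j(X_k)=\gamma^2\big(\beta(r_k-r_j)-r_k\Delta(p_j,p_k)\big).\tag{7}$$
This vanishes for $j=k$. By (6) it also yields $\sigma_k(X_{k+1})=-\gamma^2(\eta+1)r_{k+1}=-r_{k+1}$.

(iii) If $j<k$, then $\beta(r_k-r_j)\le-\eta r_k$. If $j>k$, then (5) implies
$$\beta(r_k-r_j)=\sum_{i=k}^{j-1}(\eta+s_i)r_{i+1}\le r_k\big(\Delta(p_j,p_k)-\eta\big).$$
In both cases (7) gives $\sigma_j(X_k)\le-\gamma^2\eta r_k=-(1-\gamma^2)r_k\le-2\mu$. Finally, $\sigma_j(\lambda I)=-\gamma^2\beta r_j\le-2\mu$. $\square$

For $1\le k\le m$ put
$$a_k=t-(1-\mu)\sigma_{k-1},\qquad b_k=t-\mu\sigma_{k-1},$$
and let $a_0=t_0+1-\mu$ and $b_0=t_0+\mu$ be constant functions. Consider the affine maps
$$L_k(X)=a_k(X)(I-P_k)+b_k(X)P_k .$$
Then $L_0\equiv X_0$, and $L_k=tI-\sigma_{k-1}W_k$ for $k\ge1$. By Lemma 3.2,
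$$L_k(X_k)=X_k\qquad(0\le k\le m).\tag{8}$$
We therefore look for a concave map that agrees with $L_{k+1}$ near $X_k$. We cannot take the minimum of the $L_k$, because $\mathcal H^n$ is not a lattice. Instead we confine the non-scalar values of the map to disjoint regions and use only one projection $P_k$ in each.

**Proposition 3.3** *There is a concave monotone $C^\infty$ map $F:\mathcal H^n\to\mathcal H^n$ with Lipschitz constant $\gamma$ and $\sup\|F''\|\le C\kappa^2$, such that $f=F-\mathrm{id}$ has the following properties.*

(i) *The Newton step sends every $X\ge2\kappa I$ to $X_0$, and $X_k$ to $X_{k+1}$ for $k<m$.*

(ii) *$F(X_0)=t_0I<X_0$, and the Newton step sends $t_0I$ to the zero $X_+$ of $f$.*

(iii) *$\|X_k-X_+\|>\max\{\frac12\|X_0-X_+\|,\frac\kappa4\}$ for $0\le k\le m$.*

**Proof:** Let $\varepsilon=\mu^2/10$, and let $u$ be the minimum of the functions
$$t+\varepsilon,\qquad t-\sigma_j+\varepsilon,\qquad t-\frac{\sigma_i+\sigma_j}2-\frac\mu2\quad(i\ne j),\qquad\frac{t+t_0}2+\frac\mu4,\tag{9}$$
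where $0\le i,j<m$. Put $g=\min\{u,a_0,\dots,a_m\}$, and let $g_k$ be the same minimum with $b_k$ in place of $a_k$.

For $0\le\lambda\le1$ the linear part of $t-\lambda\sigma_j$ is $X\mapsto(1-\lambda)t(X)+\lambda\gamma p_j^*Xp_j$, a positive functional of norm $\gamma$. Hence the functions (9) and all $a_k,b_k$ are monotone and $\gamma$-Lipschitz. Thus $g$ and the $g_k$ are concave, monotone and $\gamma$-Lipschitz. Define
$$G=gI+\sum_{k=0}^m(g_k-g)P_k .$$

*Step 1: $G$ is concave, monotone and $\gamma$-Lipschitz.* We have $g_k=g$ outside the closed set
$$Z_k=\{X:\min(a_k(X),b_k(X))\le u(X)\}.$$
We show that these sets are pairwise disjoint.

Let $k\ge1$. On $Z_k$ we have $t-\lambda\sigma_{k-1}\le u$ for $\lambda=\mu$ or $\lambda=1-\mu$. Comparison with the first two types of function in (9) gives $-\varepsilon/\lambda\le\sigma_{k-1}\le\varepsilon/(1-\lambda)$. Consequently
$$|\sigma_{k-1}|\le\frac\mu{10}\quad\text{and}\quad u\ge t-\frac\mu{10}\qquad\text{on }Z_k.\tag{10}$$
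At a point of $Z_k\cap Z_l$ with $l\ge1$, $l\neq k$, the third type would give $u\le t+\mu/10-\mu/2$, contrary to (10). The last function in (9), together with (10), gives $t\le t_0+\frac7{10}\mu$ on $Z_k$. On $Z_0$ the same function is at least $b_0$, so there $t\ge t_0+\frac32\mu$. This proves disjointness.

Every point therefore has a neighbourhood on which $G=g(I-P_k)+g_kP_k$ for a single $k$. This expression is concave, monotone and $\gamma$-Lipschitz. Restricting to line segments shows that all three properties hold globally.

*Step 2: local form of $G$.* Let $k<m$. At $X_k$ we have $a_{k+1}=b_{k+1}=t\le t_0$. By Lemma 3.2, the four types in (9) exceed $t$ there by at least $\varepsilon$, $\varepsilon$, $\mu/2$ and $\mu/4$, respectively. All $a_l,b_l$ with $l\ne k+1$ exceed $t$ by at least $2\mu^2$. So on the ball of radius $\varepsilon/2$ about $X_k$ we have $g_{k+1}=b_{k+1}$, while $g$ and all other $g_l$ equal $a_{k+1}$. Thus $G=L_{k+1}$ on this ball.

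At $\lambda I$ with $0\le\lambda\le t_0$, Lemma 3.2 (iii) shows that $t+\varepsilon$ lies at least $\varepsilon$ below all the other affine functions. Hence $G=(t+\varepsilon)I$ on the ball of radius $\varepsilon/2$ about $\lambda I$.

If $X\ge\frac32\kappa I$ and $0\le\lambda\le1$, monotonicity gives $(t-\lambda\sigma_j)(X)\ge\frac32(\kappa-1)\ge t_0+2$. The functions (9) and the $a_k,b_k$ with $k\ge1$ are then at least $t_0+1$, and so $G(X)=X_0$.

*Step 3: smoothing.* Let $F$ be the convolution of $G$ with a standard even mollifier supported in the ball of radius $\varepsilon/4$. Then $F$ is smooth, concave, monotone and $\gamma$-Lipschitz, and $\|F''\|\le C/\varepsilon$. The convolution preserves affine maps. Hence the formulas of Step 2 hold for $F$ near $X_k$, near $\lambda I$, and near every $X\ge2\kappa I$.

Now (i) follows from (8). The map $(t+\varepsilon)I$ has the fixed point $\kappa\varepsilon I$, and $\kappa\varepsilon\le t_0$. Therefore $X_+=\kappa\varepsilon I$. Since $F(X_0)=L_1(X_0)=t_0I$, we obtain (ii). Finally, $\|X_0\|=t_0+1-\mu\ge\kappa/2$ and
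$$\|X_k-X_+\|=r_k\|X_0\|-\kappa\varepsilon>\tfrac12\|X_0\|,$$
which gives (iii). $\square$

## 4 The halving time of Newton's method

Put
$$\varphi_1(\kappa)=\sqrt\kappa,\qquad\varphi_2(\kappa)=\frac{\kappa}{\log^2\kappa},\qquad\varphi_d(\kappa)=\kappa\quad(d\ge3).$$

**Theorem 4.1** *Fix $n\ge2$ and $\mathbb K$. For all sufficiently large $\kappa$ the following hold.*

(i) *There is a concave monotone $C^\infty$ map $F:\mathcal H^n\to\mathcal H^n$, with Lipschitz constant $1-1/\kappa$ and $\sup\|F''\|\le C\kappa^3$, whose fixed point satisfies $0<X_+<I$ and which has the following property. From every initial value $X\ge I$, Newton's method for $F(X)-X=0$ stays at distance more than $1/8$ from $X_+$ for at least $c\,\varphi_d(\kappa)$ steps.*

(ii) *$c\,\varphi_d(\kappa)\le N(\kappa)\le2n\kappa$.*

(iii) *If $d=1$, then $N(\kappa)\le C\sqrt\kappa$.*

*Moreover:*

(iv) *If $d=2$, then $N(\kappa)/\kappa\to0$ as $\kappa\to\infty$.*

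**Proof of (i) and (ii):** We construct a long $\kappa$-chain. Identify $\mathbb R^d$ with $\mathbb K\times\mathbb K^{n-2}$. For $\xi=(z,y)$ let $q_0(\xi)$ and $q_1(\xi)$ be the unit vectors in the directions
$$(1,\,z,\,y)\qquad\text{and}\qquad(-\bar z-|y|^2,\,1,\,y).$$
These two vectors are orthogonal.

In the Frobenius norm we have $\Delta(p,q)=\frac12\|pp^*-qq^*\|_F^2$, and the smooth maps $\xi\mapsto q_i(\xi)q_i(\xi)^*/\sqrt2$ have isometric derivatives at $0$. So there is an $\varepsilon_0>0$ such that, for $|\xi|,|\xi'|\le\varepsilon_0$ and $i=0,1$,
$$\tfrac{15}{16}|\xi-\xi'|^2\le\Delta(q_i(\xi),q_i(\xi'))\le\tfrac{17}{16}|\xi-\xi'|^2,\qquad\Delta(q_0(\xi),q_1(\xi'))\ge\tfrac12.\tag{11}$$

Let $m=\lceil c\,\varphi_d(\kappa)\rceil$ and $\theta=\sqrt{32\eta}$. Take the points $\xi_0,\dots,\xi_m$ of Lemma A.1 in $\mathbb R^{\min(d,3)}\subset\mathbb R^d$. If $c$ is small and $\kappa$ is large, then $\theta|\xi_k|\le\varepsilon_0$ for all $k$, and $36\eta m\le\frac14$. Define
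$$p_k=q_{k\bmod2}(\theta\xi_k).$$
For $i=(k+1)\bmod2$ the vectors $p_k$ and $q_i(\theta\xi_k)$ are orthonormal. Bessel's inequality and (11) give
$$s_k\le\Delta\big(q_i(\theta\xi_k),q_i(\theta\xi_{k+1})\big)\le34\eta .$$
The sum in (5) is therefore at most $36\eta(j-k)\le\frac14$. If $j-k$ is odd, then $\Delta(p_j,p_k)\ge\frac12$. If $j-k$ is even, then
$$\Delta(p_j,p_k)\ge\tfrac{15}{16}\cdot32\eta\cdot\tfrac54(j-k)>36\eta(j-k).$$
Thus $p_0,\dots,p_m$ is a $\kappa$-chain.

Take the map of Proposition 3.3 and replace it by $X\mapsto F(2\kappa X)/(2\kappa)$. This divides all iterates by $2\kappa$ and proves (i). By Example 2.4 and Proposition 3.3 we also have $N(2\kappa)>m$. After adjusting $c$, this and Lemma 2.5 give (ii).

**Proof of (iii):** Here $n=2$ and $\mathbb K=\mathbb R$. We use the notation of Lemma 2.5. Let $\rho_k\ge\rho_k'$ be the eigenvalues of $R_k$, and let $y_k=(\cos\vartheta_k,\sin\vartheta_k)^\top$, $0\le\vartheta_k<\pi$, be an eigenvector for $\rho_k$. For $k<M$, (2) and (3) imply
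$$\rho_k\,y_k^\top V_ky_k\le\delta_k,\qquad\rho_k'\operatorname{tr}V_k\le\delta_k,\qquad1\le\delta_k/\rho_k\le\operatorname{tr}V_k\le2\kappa .$$
For powers of two $v,w\in[1,2\kappa]$, consider the class of indices $k<M$ with
$$v\le\operatorname{tr}V_k<2v,\qquad w\le\delta_k/\rho_k<2w .$$
For $j,k$ in this class we have $y_j^\top V_ky_j\le4w+4v|y_j-y_k|^2$. Put $\alpha_k=2\sqrt{v/w}\,\vartheta_k$. Then
$$\langle V_k,R_j\rangle\le\rho_j\,y_j^\top V_ky_j+\rho_j'\operatorname{tr}V_k\le\delta_j\big(6+(\alpha_j-\alpha_k)^2\big).$$
The $\alpha_k$ lie in an interval of length $\Lambda=2\pi\sqrt{v/w}$. Renumber the class as $1,\dots,\ell$, keeping its order. By (2),
$$\delta_j+\dots+\delta_k\le\delta_j\big(6+(\alpha_j-\alpha_k)^2\big)\qquad(1\le j\le k\le\ell).\tag{12}$$

We claim that $\ell\le C(\Lambda+\log\kappa)$, and may assume $\ell>7$. For $j\le\ell-7$ put
$$Q_j=\frac{\delta_j+\dots+\delta_{j+7}}{\delta_j},\qquad\lambda_j=\sqrt{\max\{Q_j-6,1\}} .$$
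Then $Q_j\le7\lambda_j^2$ and $1\le\lambda_j\le2\sqrt\kappa$.

Let $s>1$. If $\lambda_j\ge s$, then (12) gives $|\alpha_j-\alpha_k|\ge s$ for all $k\ge j+7$. Counting in each residue class modulo $7$, we find at most $7(1+\Lambda/s)$ such indices $j$. Integration against $ds/s$ over $(1,2\sqrt\kappa]$ gives $\sum_j\log\lambda_j\le7\Lambda+7\log(2\sqrt\kappa)$. Hence
$$\sum_j\log Q_j\le(\ell-7)\log7+14\Lambda+7\log(4\kappa).$$
On the other hand, the inequality of the arithmetic and geometric means gives
$$\log Q_j\ge\log8+\frac18\sum_{i=0}^7\log\frac{\delta_{j+i}}{\delta_j}.$$
The sums over $j$ telescope, and all $\delta_j$ lie in $[1/(2\kappa),2]$. Therefore
$$\sum_j\log Q_j\ge(\ell-7)\log8-4\log(4\kappa).$$
The two estimates prove the claim. Summing over the $O(\log^2\kappa)$ classes, we obtain
$$M\le C\sum_{v,w}\big(\sqrt{v/w}+\log\kappa\big)=O(\sqrt\kappa).$$

**Proof of (iv):** Here $n\le3$. Suppose that for some $a>0$ there are sequences with halving time $M\ge a\kappa$ for arbitrarily large $\kappa$. Put $B=2n/a$. Since $\sum\delta_k\le n$, the set $J=\{k<M:\delta_k\le B/\kappa\}$ has at least $a\kappa/2$ elements. By (3), the sets
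$$\{(\kappa R_k,\ V_k/\kappa,\ h_k):k\in J\}$$
are uniformly bounded. Along a subsequence they converge in the Hausdorff metric to a compact set $S$. Let $E\subset\mathbb R$ be the projection of $S$ to the last coordinate.

The intervals $[h_{k+1},h_k]$, $k\in J$, have disjoint interiors and total length at least $a/4$. Each has length at most $B/\kappa$, so they eventually lie in any given neighbourhood of $E$. As $E$ is compact, its measure is at least $a/4$.

We now show that $E$ is a null set. For $(R,V,h),(R',V',h')\in S$, passing to the limit in (2) and (3) gives
$$0\le R\le BI,\quad R\ne0,\quad0\le V\le nI,\quad\langle V,R\rangle=0,\quad h-h'\le\langle V',R\rangle.\tag{13}$$
In particular $VR=0$. Since $n\le3$, each triple is of at least one of three types: $V=0$, $\operatorname{rank}R=1$, or $\operatorname{rank}V=1$.

For the first type, (13) forces $h=\max E$. For the second, let the unit vector $y$ span the range of $R$, so that $R\le Byy^*$ and $V\le n(I-yy^*)$. For the third, let $y$ span the range of $V$, so that $V\le nyy^*$ and $R\le B(I-yy^*)$. For two triples that are both of the second type, or both of the third, (13) yields
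$$|h-h'|\le nB\,\Delta(y,y').$$
So within either type, $h$ is a function of the point $\mathbb Ky$ of a projective space of real dimension two. In each of finitely many charts this function satisfies the hypothesis of Lemma A.2. Hence $E$ is a null set, a contradiction. $\square$

**Remark 4.2** (i) In all cases $\log N(\kappa)/\log\kappa\to\min\{d/2,1\}$. We have not determined the exact order of $N(\kappa)$ for $d=2$.

(ii) The second derivatives in Theorem 4.1 (i) are polynomially bounded in $\kappa$. So even for real $2\times2$ matrices and initial error of order one, the halving time has no bound that is polylogarithmic in the condition number and the Lipschitz constant of the derivative.

## 5 Application to the modified iteration

Damm and Hinrichsen also consider splittings of $T_X$ into a resolvent positive and a positive operator, and use only the first of these in the iteration [4, Theorem 4.9]. Such steps are cheaper, but the convergence is in general only linear. In Example 2.4 the splitting $T_X=-\mathrm{id}+F'_X$ gives the iteration $X\mapsto F(X)$.

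**Corollary 5.1** *Let $d\ge3$ and let $\kappa$ be sufficiently large. There are a map $F$ as in Example 2.4 and a matrix $X_0>F(X_0)$ such that, starting from $X_0$:*

(i) *Newton's method needs at least $c\kappa$ steps to halve the error;*

(ii) *the iteration $X\mapsto F(X)$ needs at most $\lceil\kappa\log2\rceil$ steps to do so;*

(iii) *one step $X\mapsto F(X)$, followed by one Newton step, gives $X_+$ exactly.*

**Proof:** Apply Proposition 3.3 to the chain constructed in the proof of Theorem 4.1. This gives (i) and (iii). Statement (ii) follows from the Lipschitz constant. $\square$

In [4, Section 5.3] the two kinds of step are mixed to save work per step. The corollary shows that, in the general class, mixing can also reduce the number of steps from order $\kappa$ to two.

**Remark 5.2** Almost everywhere, the derivative of the map $G$ in Proposition 3.3 has the form $H\mapsto\langle S,H\rangle(I-P_k)+\langle S',H\rangle P_k$ with $S,S'\ge0$. Such operators, and their averages, can be written as $H\mapsto\sum_iA_i^*HA_i$. Every Newton step in our examples therefore solves a generalized Stein equation, as in stochastic control. The maps $F$ themselves are affine on open sets without being affine, so they are not rational. For $d\ge3$, a bound $o(\kappa)$ for Riccati operators must thus use more than concavity, smoothness and this form of the derivative.

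## A Appendix

The first lemma uses Peano's curve with gaps inserted between its pieces. Curves with this kind of separation go back to [12] and [3]; compare also the snowflake embeddings of [1]. We give a proof because we need a specific constant at small distances.

**Lemma A.1** *Let $\nu\in\{1,2,3\}$ and $m\ge2$. There are $\xi_0,\dots,\xi_m\in\mathbb R^\nu$ such that*
$$|\xi_{k+1}-\xi_k|\le1,\qquad|\xi_j-\xi_k|^2\ge\tfrac54|j-k|\quad\text{if }|j-k|\ge2,$$
*and $\max_k|\xi_k|$ is at most $Cm$, $C\sqrt m\log m$ or $C\sqrt m$ for $\nu=1,2,3$, respectively.*

**Proof:** We construct lattice paths $\Gamma_q$ in $\mathbb Z^\nu$. Each lies in a possibly degenerate box $\prod_i[0,l_i]$ and runs from $0$ to the opposite corner. Let $\Gamma_0$ be the point $0$. Given $\Gamma_q$, choose the coordinate $i\equiv q\pmod\nu$ and put $w_q=3^{\lfloor q/2\rfloor}$. The path $\Gamma_{q+1}$ consists of five consecutive pieces:

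1. $\Gamma_q$;
2. a segment of length $w_q$ in direction $e_i$;
3. the mirror image of $\Gamma_q$ in the perpendicular bisector of that segment, traversed backwards;
4. a second segment of length $w_q$ in direction $e_i$;
5. the translate $\Gamma_q+(2l_i+2w_q)e_i$.

The side $l_i$ becomes $3l_i+2w_q$. The lengths satisfy $\ell_{q+1}=3\ell_q+2w_q$. Since $\sum_qw_q3^{-q}=2$, we get
$$2\cdot3^q\le\ell_{q+1}\le4\cdot3^q\le12w_q^2.\tag{14}$$
Every side of the box of $\Gamma_q$ is at most $2\sum_{r<q}3^{r/2+(q-1-r)/\nu}$. This is $O(3^q)$, $O(q3^{q/2})$ or $O(3^{q/2})$ for $\nu=1,2,3$, respectively.

We show by induction that the successive lattice points $z_0,z_1,\dots$ of each path satisfy
$$|z_j-z_k|^2\ge|j-k|/12.\tag{15}$$
Consider the part of $\Gamma_{q+1}$ from $z_k$ to $z_j$, where $k<j$. If it contains a whole connecting segment, the $i$-th coordinates differ by at least $w_q$, and (14) applies. Otherwise it consists of a subarc of one copy of $\Gamma_q$, possibly empty, and of $a\ge0$ edges of the adjoining segments. Then $z_j-z_k=x+ae_i$, where $x$ is the displacement along the subarc. Each copy starts at its least $i$-th coordinate and ends at its greatest, so $x_i\ge0$ if $a>0$. Hence $|z_j-z_k|^2\ge|x|^2+a^2$, and the induction hypothesis gives (15).

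Now take the least $q$ with $45\ell_q>m$, parametrize $\Gamma_q$ by arc length, and put
$$\xi_k=45\,\Gamma_q\Big(\frac{k+1/2}{45}\Big).$$
Then $|\xi_{k+1}-\xi_k|\le1$, and the bounds on $|\xi_k|$ follow from $3^q=O(m)$.

Let $|j-k|\ge2$, and suppose the two parameters belong to edges whose positions along the path differ by $r$. If $r\ge2$, then $|j-k|\le45(r+1)\le135(r-1)$. The distance between two lattice edges is attained at endpoints, so (15) gives
$$|\xi_j-\xi_k|^2\ge45^2(r-1)/12\ge\tfrac54|j-k|.$$
If $r\le1$, the path between the two points is straight or has one right angle. In the first case $|\xi_j-\xi_k|^2=|j-k|^2$. In the second, $|\xi_j-\xi_k|^2=a^2+b^2$ with $a,b\in\{\frac12,\frac32,\dots\}$ and $a+b=|j-k|$. This equals $\frac52$ if $|j-k|=2$, and is at least $\frac12|j-k|^2\ge\frac32|j-k|$ otherwise. $\square$

The second lemma is a form of the planar case of Bates's version of the Morse–Sard theorem [2]. We include the standard density argument.

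**Lemma A.2** *Let $\Omega\subset\mathbb R^2$ be bounded, and let $h:\Omega\to\mathbb R$ satisfy $|h(y)-h(y')|\le L|y-y'|^2$ for all $y,y'\in\Omega$. Then $h(\Omega)$ has measure zero.*

**Proof:** Extending $h$ by continuity, we may assume that $\Omega$ is compact. Coverings by squares show that $h$ maps null sets to null sets.

Fix an integer $m\ge1$. If $y$ is a density point of $\Omega$ and $r$ is small, every point of the disc of radius $r$ about $y$ lies within $r/m$ of $\Omega$. Any $y'\in\Omega$ in this disc can then be reached from $y$ by $m$ steps in $\Omega$, each of length at most $3r/m$. Hence $|h(y')-h(y)|\le9Lr^2/m$.

By Vitali's covering theorem, disjoint discs of this kind with $r\le1$ cover almost all of $\Omega$. Their total area is bounded independently of $m$. So $h(\Omega)$ has measure $O(1/m)$ for every $m$. $\square$
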